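# Lattice closures of rational polyhedra: a short proof of finite dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P\subseteq\mathbb R^n$ be a rational polyhedron. To a $k$-tuple of integral vectors $(u_1,\dots,u_k)$, associate the convex hull of the points of $P$ at which all $k$ linear forms $u_j^Tx$ are integers. Dash, Günlük and Morán (Math Program 181:119–147, 2020) proved that every family of these hulls has a finite subfamily such that each hull in the family contains one from the subfamily. It follows that the $k$-dimensional lattice closure of $P$ is a rational polyhedron. We give a short, self-contained proof of their theorem. It uses an average of a trigonometric polynomial and the ascending chain condition for subgroups of $\mathbb Z^n$. It needs no induction on the dimension of $P$, no reduced bases and no theory of well-quasi-orders, and it treats unbounded and lower-dimensional polyhedra without a case distinction.

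**Mathematics Subject Classification** 90C11 · 90C57

## 1 Introduction

A *split cut* for a polyhedron $P\subseteq\mathbb R^n$ comes from requiring one linear form with integer coefficients to take an integer value. There are infinitely many such forms, but Cook, Kannan and Schrijver [6] showed that finitely many split cuts imply all the others when $P$ is rational. Andersen, Cornuéjols and Li [1] extended this to arbitrary families of split disjunctions. Averkov [2] gave a short proof of a stronger dominance statement using the Gordan–Dickson lemma.

Dash, Günlük and Morán [9] considered $k$ forms at once. They call an inequality a *$k$-dimensional lattice cut* if it is valid for a set

$$
\operatorname{conv}\{x\in P:\ u_1^Tx\in\mathbb Z,\dots,u_k^Tx\in\mathbb Z\},\qquad u_1,\dots,u_k\in\mathbb Z^n. \tag{1}
$$

Their main result [9, Theorem 2] says that, for rational $P$, every family of sets (1) has a finite subfamily such that each member of the family contains a member of the subfamily. The intersection of the family is therefore a rational polyhedron.

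To our knowledge, theirs is the only previous proof for general $k$. Averkov's argument works with the edges of $P$, whereas for $k\ge2$ the set (1) can have vertices on no edge of $P$. The proof in [9] is an induction on dimension, applied to both the facets and the slices of a polytope. It draws on Banaszczyk's transference theorem [3], Minkowski-reduced bases, Hermite normal forms, a geometric lemma from [6, 7], and two lemmas on quasi-orders from [8] that build on the work of Higman [12].

In this paper we prove the same theorem without these tools. The central observation is that whenever the cuts from a tuple remove a rational point $x\in P$, some integral form witnesses the removal. This form is fractional at $x$, but it is integral at every rational point that satisfies the $k$ integrality conditions and lies on the smallest face containing $x$. Moreover, it can be taken from a finite list that depends only on $P$ and $x$. We collect these witnesses in subgroups of $\mathbb Z^n$, one for each face. The theorem follows because such subgroups cannot increase forever.

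Several ingredients are known. Lemma 1 is Meyer's argument [14], which is also used in [9, Sect. 5]. Lemma 2 is a finite form of Kronecker's approximation theorem, a result that Braun and Pokutta [5] used in their work on Chvátal–Gomory closures. The idea of extracting a short integral vector from a failure of dominance appears in [6] and [9, Lemma 9]. A related finiteness theorem is due to Lawrence [13]: among the subgroups of a torus that miss a given open set, only finitely many are maximal. Our contribution is the statement about points and faces in Lemma 3, together with the deduction of the theorem from it by a single maximality argument.

Section 2 fixes notation and describes the sets (1) by finitely many rational points. Section 3 constructs the lists of witnesses, and Sect. 4 proves the theorem.

## 2 Preliminaries

Throughout, $k$ is a positive integer and

$$
P=\{x\in\mathbb R^n:\ a_i^Tx\le b_i,\ i=1,\dots,m\},\qquad a_i\in\mathbb Z^n,\ b_i\in\mathbb Z .
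$$

We assume $P\neq\emptyset$, since the theorem is trivial otherwise. By the Minkowski–Weyl theorem, $P=Q+C$ for a rational polytope $Q$ and a cone $C$ generated by integral vectors $r_1,\dots,r_t$, where $t=0$ is allowed. For $x\in P$, let $F(x)$ be the smallest face of $P$ containing $x$. It consists of the points of $P$ that satisfy with equality every constraint that is tight at $x$.

### 2.1 Lattices

For $S\subseteq\mathbb R^n$, define

$$
L(S)=\{u\in\mathbb Z^n:\ u^Tz\in\mathbb Z\ \text{ for all } z\in S\cap\mathbb Q^n\}.
$$

This is a subgroup of $\mathbb Z^n$, and $L(\emptyset)=\mathbb Z^n$. We use two elementary facts.

First, every subgroup of $\mathbb Z^n$ is finitely generated, so there is no infinite strictly increasing chain of subgroups. The same then holds for tuples of subgroups of a fixed length, ordered by componentwise inclusion. Hence every nonempty set of such tuples has a maximal element.

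Second, let $G$ be the additive group generated by $\mathbb Z^n$ and finitely many rational vectors, so that $G/\mathbb Z^n$ is finite. Write $e(s)=\exp(2\pi\mathrm i s)$. For $u\in\mathbb Z^n$,

$$
\frac1{|G/\mathbb Z^n|}\sum_{y\in G/\mathbb Z^n}e(u^Ty)=
\begin{cases}1&\text{if }u\in L(G),\\ 0&\text{otherwise.}\end{cases} \tag{2}
$$

In the first case every term is $1$. In the second, some $z\in G$ has $e(u^Tz)\ne1$, and the substitution $y\mapsto y+z$ shows that multiplying the sum by $e(u^Tz)$ leaves it unchanged.

### 2.2 Lattice closures and dominance

We use the terminology of [9]. Let $\mathcal M^k$ be the collection of *mixed-lattices*

$$
M=\{x\in\mathbb R^n:\ u_1^Tx\in\mathbb Z,\dots,u_k^Tx\in\mathbb Z\},\qquad u_1,\dots,u_k\in\mathbb Z^n\setminus\{0\}.
$$

Each is an additive group containing $\mathbb Z^n$. A mixed-lattice $M$ *dominates* $M'$ if $\operatorname{conv}(P\cap M)\subseteq\operatorname{conv}(P\cap M')$. Given $\mathcal M\subseteq\mathcal M^k$, a set $\mathcal D\subseteq\mathcal M$ is a *dominating subset* of $\mathcal M$ for $P$ if every member of $\mathcal M$ is dominated by a member of $\mathcal D$. The *closure* associated with $\mathcal M$ is

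$$
\operatorname{Cl}(P,\mathcal M)=\bigcap_{M\in\mathcal M}\operatorname{conv}(P\cap M).
$$

Taking $\mathcal M=\mathcal M^k$ gives the *$k$-dimensional lattice closure*. Mixed-integer sets are covered by taking only those $M$ whose defining vectors vanish on the continuous coordinates.

The following version of Meyer's argument reduces dominance to a condition on finitely many rational points.

**Lemma 1** *For each $M\in\mathcal M^k$ there is a finite, possibly empty, set $X_M\subseteq P\cap M\cap\mathbb Q^n$ with*

$$
\operatorname{conv}(P\cap M)=\operatorname{conv}(X_M)+C .
$$

*In particular, $\operatorname{conv}(P\cap M)$ is a rational polyhedron, and $M$ dominates every $M'\in\mathcal M^k$ for which $X_M\subseteq\operatorname{conv}(P\cap M')$.*

*Proof* Let

$$
B=Q+\Big\{\sum_{j}\lambda_jr_j:\ \lambda\in[0,1]^t\Big\},\qquad R=\Big\{\sum_{j}\lambda_jr_j:\ \lambda\in\mathbb Z_{\ge0}^t\Big\}.
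$$

Then $P=B+R$ and $\operatorname{conv}(R)=C$. Since $M$ is a group containing $R$, we have $P\cap M=(B\cap M)+R$. The forms defining $M$ take finitely many integer values on the rational polytope $B$, so $B\cap M$ is a finite union of rational polytopes. Let $X_M$ consist of their vertices. Taking convex hulls gives the formula.

The last assertion holds because $\operatorname{conv}(P\cap M')$ is convex and, by the same formula, closed under adding vectors of $C$. □

## 3 Points removed by lattice cuts

We first show that a point is close to a lattice if it satisfies all the short integrality conditions of that lattice. The method of averaging a peaked trigonometric polynomial is classical; see Bohr and Jessen [4] and Bohr's proof of Kronecker's theorem in [11, Chap. XXIII]. For quantitative forms of that theorem, see [10].

**Lemma 2** *For every $0<\varepsilon<1/2$ there is an integer $N=N(n,\varepsilon)$ with the following property. Let $x\in\mathbb R^n$, and let $G$ be the group generated by $\mathbb Z^n$ and finitely many rational vectors. If $u^Tx\in\mathbb Z$ for all $u\in L(G)$ with $\|u\|_\infty\le N$, then $\|y-x\|_\infty<\varepsilon$ for some $y\in G$.*

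*Proof* Since $0<\cos(\pi\varepsilon)<1$, we can choose $N\ge1$ with $\cos^{2N}(\pi\varepsilon)<(2N+1)^{-n}$. By the binomial theorem,

$$
\cos^{2N}(\pi s)=\sum_{j=-N}^{N}4^{-N}\binom{2N}{N+j}\,e(js).
$$

These $2N+1$ coefficients are positive and sum to $1$, and the one with $j=0$ is the largest. Hence the $\mathbb Z^n$-periodic function $g(w)=\prod_{l=1}^n\cos^{2N}(\pi w_l)$ has an expansion

$$
g(w)=\sum_{u\in\mathbb Z^n,\ \|u\|_\infty\le N}c_u\,e(u^Tw),\qquad c_u>0,\quad c_0\ge(2N+1)^{-n}.
$$

By (2), the average of $g(y-x)$ over $y\in G/\mathbb Z^n$ is

$$
\sum_{u\in L(G),\ \|u\|_\infty\le N}c_u\,e(-u^Tx).
$$

Every factor $e(-u^Tx)$ here equals $1$ by hypothesis, so the average is at least $c_0$. Thus some $y\in G$ has $g(y-x)>\cos^{2N}(\pi\varepsilon)$. After adding an integral vector to $y$, we may assume $\|y-x\|_\infty\le1/2$. All factors of $g(y-x)$ lie in $[0,1]$, so each exceeds $\cos^{2N}(\pi\varepsilon)$. This gives $|y_l-x_l|<\varepsilon$ for every $l$. □

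We can now construct the witnesses. The reason that one nearby lattice point is enough is that, for rational $x$, it yields a second lattice point on the opposite side of $x$.

**Lemma 3** *For every rational point $x\in P$ there is a finite set $U_x\subseteq\mathbb Z^n$ such that*

1. *$u^Tx\notin\mathbb Z$ for all $u\in U_x$, and*
2. *if $M\in\mathcal M^k$ and $x\notin\operatorname{conv}(P\cap M)$, then $L(F(x)\cap M)$ contains a member of $U_x$.*

*Proof* Let $q$ be a positive integer with $qx\in\mathbb Z^n$. Choose $0<\varepsilon<1/2$ so small that $\|d\|_\infty<\varepsilon$ implies $|a_i^Td|<1/q^2$ for all $i$. Take $N$ from Lemma 2 and set

$$
U_x=\{u\in\mathbb Z^n:\ \|u\|_\infty\le N,\ u^Tx\notin\mathbb Z\}.
$$

The first property holds by definition. For the second, suppose that $L(F(x)\cap M)$ contains no member of $U_x$. We show that $x\in\operatorname{conv}(P\cap M)$.

For each $u\in U_x$, pick a rational point $z_u\in F(x)\cap M$ with $u^Tz_u\notin\mathbb Z$. Let $G\subseteq M$ be the group generated by $\mathbb Z^n$ and these points. Then $L(G)\cap U_x=\emptyset$, so Lemma 2 gives a point $y=x+d\in G$ with $\|d\|_\infty<\varepsilon$. As $qx\in\mathbb Z^n$, the group $G$ also contains

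$$
y'=qx-(q-1)y=x-(q-1)d .
$$

Since $x=\frac{q-1}{q}\,y+\frac1q\,y'$, it remains to check that $y$ and $y'$ satisfy each constraint of $P$.

If $a_i^Tx<b_i$, then $b_i-a_i^Tx\ge1/q>q\,|a_i^Td|$, so both points satisfy constraint $i$.

If $a_i^Tx=b_i$, then $a_i^Tz_u=b_i\in\mathbb Z$ for all $u\in U_x$, because $z_u\in F(x)$. Hence $a_i$ is integer-valued on $G$. Therefore $a_i^Td=a_i^Ty-b_i$ is an integer of absolute value less than $1$. It must be zero, and both points satisfy constraint $i$ with equality. □

## 4 Lattice closure of a rational polyhedron

The theorem of Dash, Günlük and Morán follows from Lemmas 1 and 3 by considering a maximal counterexample.

**Theorem 1** ([9, Theorem 2]) *If $P$ is a rational polyhedron and $k$ is a positive integer, then every $\mathcal M\subseteq\mathcal M^k$ has a finite dominating subset for $P$. Hence $\operatorname{Cl}(P,\mathcal M)$ is a rational polyhedron.*

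*Proof* Consider tuples $\Lambda=(\Lambda_F)$ of subgroups of $\mathbb Z^n$, indexed by the finitely many faces $F$ of $P$. Put

$$
\mathcal M(\Lambda)=\{M\in\mathcal M:\ \Lambda_F\subseteq L(F\cap M)\ \text{ for every face }F\}.
$$

When all $\Lambda_F$ are $\{0\}$, this set is $\mathcal M$. So if $\mathcal M$ has no finite dominating subset, we can choose a maximal $\Lambda$ such that $\mathcal M(\Lambda)$ has none. In particular $\mathcal M(\Lambda)$ is nonempty. Fix $M\in\mathcal M(\Lambda)$.

For $x\in X_M$ and $u\in U_x$, obtain $\Lambda^{x,u}$ from $\Lambda$ by replacing $\Lambda_{F(x)}$ with $\Lambda_{F(x)}+\mathbb Zu$. Since $x$ is a rational point of $F(x)\cap M$ and $u^Tx\notin\mathbb Z$, the vector $u$ lies outside $L(F(x)\cap M)$, and hence outside $\Lambda_{F(x)}$. Thus $\Lambda^{x,u}$ is strictly larger than $\Lambda$, and $\mathcal M(\Lambda^{x,u})$ has a finite dominating subset $\mathcal D_{x,u}$. Define the finite set

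$$
\mathcal D=\{M\}\cup\bigcup_{x\in X_M}\ \bigcup_{u\in U_x}\mathcal D_{x,u}\ \subseteq\ \mathcal M(\Lambda).
$$

Suppose $M'\in\mathcal M(\Lambda)$ is not dominated by $M$. By Lemma 1, some $x\in X_M$ lies outside $\operatorname{conv}(P\cap M')$. By Lemma 3, some $u\in U_x$ lies in $L(F(x)\cap M')$. Then $M'\in\mathcal M(\Lambda^{x,u})$, so a member of $\mathcal D_{x,u}$ dominates $M'$. Thus $\mathcal D$ is a finite dominating subset of $\mathcal M(\Lambda)$, contrary to the choice of $\Lambda$.

Finally, the intersection defining $\operatorname{Cl}(P,\mathcal M)$ can be restricted to a finite dominating subset, and each of its terms is a rational polyhedron by Lemma 1. □

## 5 Concluding remarks

The restriction to a face in Lemma 3 is essential. Let $P=[0,1/2]\times[0,1]$, $x=(1/4,0)$ and $M_j=\{z\in\mathbb R^2: z_1+jz_2\in\mathbb Z\}$ for $j\ge1$. Each $M_j$ meets the bottom edge of $P$ only at the origin, so $x\notin\operatorname{conv}(P\cap M_j)$. However, $L(M_j)$ consists of the integer multiples of $(1,j)$, and no finite set of nonzero vectors meets all these groups. The lemma would therefore be false with $L(M)$ in place of $L(F(x)\cap M)$. Keeping one subgroup for each face is what replaces the induction on dimension in [9].

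The rationality of $P$ cannot be dropped from the dominance statement, even for $k=1$. Let $P$ be the segment from the origin to $v=(1,\sqrt2)$. Since $\mathbb Z+\sqrt2\,\mathbb Z$ is dense in $\mathbb R$, there are $u_1,u_2,\ldots\in\mathbb Z^2$ for which the numbers $s_j=u_j^Tv$ increase strictly within $(1,2)$. The convex hull of $\{x\in P:u_j^Tx\in\mathbb Z\}$ is the segment from the origin to $v/s_j$. These segments decrease strictly, so the family has no finite dominating subset.
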